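# Staying Ahead of the Optimal Policy in Partially Observable Contextual Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with hidden contexts, a learner is compared with an optimal policy that knows the reward parameter and sees the same noisy observations. Thompson Sampling is known to lose very little to this benchmark on average. However, the benchmark is optimal only on average, and a learner can be ahead of it on a given trajectory. We determine how much of the time this is possible. We present a modification of Thompson Sampling that, almost surely, leads the optimal policy by $t^{1/4}$ at all times $t$ outside a set of density zero. The optimal growth rate of the number of rounds spent behind is $T^{3/4}\exp((\log T)^{\gamma_*+o(1)})$, where $\gamma_*\in[1/2,1)$ is an explicit function of the noise levels. The least regret that allows these rounds to have density zero is $\exp((\log T)^{\gamma_*+o(1)})$, which exceeds every power of $\log T$. More generally, a margin $t^c$ can be maintained exactly when $c<1/3$, and we find the trade-off between margin, time spent behind, and regret.

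## 1 Introduction

Contextual bandits model repeated choices among arms whose rewards depend on context vectors. When the contexts are measured by imperfect sensors, no policy can compete with one that sees them exactly. The accepted benchmark is therefore the policy that knows the reward parameter and selects the arm of largest conditional expected reward given the measurements.

Performance relative to this benchmark has been studied in several works. Kim et al. [4] give sublinear regret bounds under noisy features. Park and Faradonbeh [1] analyze Thompson Sampling in the Gaussian model considered here and state a logarithmic bound on the expected regret. Their later papers give poly-logarithmic high-probability bounds for greedy policies [2] and for Thompson Sampling with arm-specific parameters [3]. Information-theoretic bounds appear in [5]. For fully observed bandits, finer results include exact Bayes regret in high dimension [6], the tails of regret [7], and a trade-off between regret and the variability of allocations [8].

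The regret in [1]–[5] averages out the hidden part of the contexts, so it cannot be negative. The actual difference in quality between the learner's arms and the benchmark's arms can have either sign. This suggests a question that, to our knowledge, has not been asked: *can a policy that must learn the parameter stay ahead of the optimal policy that knows it?*

We show that it can, on almost every trajectory and at almost all times. We also find the smallest possible amount of time spent behind and the price in regret. The upper and lower bounds agree in the power of $T$ and in the exponent $\gamma_*$ of a subpolynomial correction. One consequence is that a policy with poly-logarithmic regret, such as Thompson Sampling, is behind on a set of times of positive upper density. Another is that the poly-logarithmic guarantees cannot extend to the actual qualities of the selected arms.

Some of the ideas have classical precedents. Outperforming a competitor is the objective in competitive portfolio selection [9], [10] and in dueling algorithms [11]. Stopping a fair random walk at an unusually high value goes back to the optional stopping examples of Robbins [12] and Anscombe [13], and Darling and Erdős [14] quantify the attainable height. Here, in addition, the gambles are unfavorable, the score is only partly observed, and learning errors keep erasing any lead. The order $\sqrt T$ for the number of such errors is familiar from Goldenshluger and Zeevi [15]. We need a version that holds almost surely for almost every parameter, in the spirit of Rissanen [16]. The threshold $1/3$ comes from the same balance of noise and quadratic drift as cube-root asymptotics [17].

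Section 2 defines the problem and Section 3 presents the algorithm. Section 4 proves its guarantees and the matching lower bounds. Section 5 evaluates the exponents in examples, and Section 6 concludes. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\overline\Phi$ for the standard normal upper tail, and
$$\Lambda_\gamma(T)=\exp\big((\log T)^\gamma\big).$$
The letters $C$ and $\kappa$ denote positive constants that may change between lines and may depend on the model and on fixed exponents. In almost sure statements, implied constants and the meaning of "large" may depend on the trajectory. A *standard walk* is a random walk with $\mathcal N(0,1)$ steps. For such a walk $X$ we use the law of the iterated logarithm (LIL) and the maximal inequality $\mathbb P(\max_{m\le n}X_m\ge v)\le e^{-v^2/(2n)}$ for $v>0$.

## 2 Problem statement

We use the model of [1], with $N\ge2$ arms and dimension $d\ge2$. At time $t$, arm $i$ has a hidden context $x_i(t)\sim\mathcal N(0,\Sigma_x)$, an output $y_i(t)$, and a reward $r_i(t)$, where
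$$y_i(t)=Ax_i(t)+\varepsilon_{y_i}(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\varepsilon_{r_i}(t).$$
The noises have laws $\mathcal N(0,\Sigma_y)$ and $\mathcal N(0,\sigma^2)$, and all contexts and noises are independent. The matrices $\Sigma_x,\Sigma_y$ are positive definite, $A$ is non-singular, and $\sigma\ge0$. Only $\mu_*\ne0$ is unknown. A policy sees the current outputs, selects an arm $a(t)$ using its history and an independent random seed, and observes $r_{a(t)}(t)$.

Given $y_i(t)$, the context is Gaussian with covariance and mean
$$\Sigma_{xy}=(A^\top\Sigma_y^{-1}A+\Sigma_x^{-1})^{-1},\qquad \widehat x_i(t)=\Sigma_{xy}A^\top\Sigma_y^{-1}y_i(t).$$
The optimal policy selects $a^*(t)=\arg\max_i\widehat x_i(t)^\top\mu_*$. We call round $t$ a *deviation* if $a(t)\ne a^*(t)$, and let $M(T)$ be the number of deviations up to time $T$. The *cost* of round $t$ is $g_t=(\widehat x_{a^*(t)}(t)-\widehat x_{a(t)}(t))^\top\mu_*\ge0$. Define the total cost and the *lead* by
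$$G(T)=\sum_{t\le T}g_t,\qquad L(T)=\sum_{t\le T}\big(x_{a(t)}(t)-x_{a^*(t)}(t)\big)^\top\mu_* .$$
The high-probability bounds in [2], [3] concern $G(T)$, and the regret in [1] is
$$\mathrm{Regret}(T)=\mathbb E\,G(T)=-\mathbb E\,L(T).$$
With perfectly observed contexts we would have $L=-G\le0$, so a positive lead is possible only because of partial observability. We study the counts
$$K(T)=\#\{t\le T:L(t)<0\},\qquad K_c(T)=\#\{t\le T:L(t)<t^c\}\ \ge K(T).$$

The answer depends on the functions
$$\sigma_{ry}^2(\mu)=\mu^\top\Sigma_{xy}\mu+\sigma^2,\qquad \gamma(\mu)=\frac12+\frac{\sigma^2}{2\sigma_{ry}^2(\mu)}.$$
Write $\sigma_{ry}=\sigma_{ry}(\mu_*)$, $\gamma_*=\gamma(\mu_*)$ and $h=\mu_*^\top\Sigma_{xy}\mu_*$. With $\alpha=h/\sigma_{ry}$ and $\beta=\sqrt{2h-\alpha^2}$, we have
$$\gamma_*=\frac{\beta^2}{\alpha^2+\beta^2}\in[1/2,1).\tag{1}$$

The next lemma identifies $\gamma_*$ as the share of a deviation's variance that the rewards never reveal. Let $\mathscr O$ be the sigma-field generated by all outputs, seeds and received rewards over the infinite horizon.

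**Lemma 1.** *Fix a policy, and let $\xi_t=(r_{a(t)}(t)-\widehat x_{a(t)}(t)^\top\mu_*)/\sigma_{ry}$. There is a sequence $(\zeta_t)$, independent of $\mathscr O$, such that*
$$L(t)-L(t-1)=-g_t+(\alpha\xi_t+\beta\zeta_t)\,\mathbf 1\{a(t)\ne a^*(t)\}.$$
*Given all earlier rounds and the current outputs and seed, $\xi_t$ and $\zeta_t$ are independent standard normals. Consequently,*
$$L(T)=-G(T)+W_{M(T)},\qquad W=\alpha U+\beta V,\tag{2}$$
*where $U,V$ are standard walks and $V$ is independent of $(\mathscr O,U)$.*

Here and below we use optional skipping: summing $\xi_t$ or $\zeta_t$ over rounds that are selected before their rewards are drawn gives a standard walk. If only finitely many rounds are selected, we continue the walk with auxiliary independent steps.

## 3 Reinforcement Learning Algorithm

The algorithm keeps the posterior used in [1]. For a positive definite matrix $\Sigma$, let
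$$B(t)=\Sigma^{-1}+\sum_{s<t}\widehat x_{a(s)}(s)\widehat x_{a(s)}(s)^\top,\qquad \widehat\mu(t)=B(t)^{-1}\sum_{s<t}\widehat x_{a(s)}(s)\,r_{a(s)}(s).$$
We draw $\widetilde\mu(t)\sim\mathcal N(\widehat\mu(t),B(t)^{-1})$ and call $\widehat x_i(t)^\top\widetilde\mu(t)$ the *index* of arm $i$. In an *ordinary* round, the arm of largest index is selected.

Occasionally the algorithm runs a *burst*, during which it selects the runner-up whenever the two largest indices are nearly tied. Such a round is a *gamble*. A gamble costs little, but it moves the lead by a random amount of constant order. The burst stops when the observed luck is large enough to outweigh the likely unobserved luck.

Fix a margin exponent $c\in[1/4,1/3)$ and a duration exponent $b\in[3c,1]$. Set $n_0=16$ and $n_1=32$. Epoch $k\ge1$ consists of the rounds $\tau_k\le t<\tau_{k+1}$, where $\tau_k=\lceil n_{k-1}^{1/(2c)}\rceil$. At time $\tau_k$, the algorithm computes $\gamma_k=\gamma(\widetilde\mu(\tau_k))$, $\sigma_k=\sigma_{ry}(\widetilde\mu(\tau_k))$, and
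$$\begin{gathered}s_k=\log n_k,\qquad \lambda_k=\lceil s_k\rceil,\qquad u_k=\sqrt{2\gamma_k\log s_k}+(\log s_k)^{1/4},\\ J_k=\big\lceil e^{(u_k+4)^2/2}\big\rceil,\qquad n_{k+1}=n_k\lambda_k^{2J_k},\qquad w_k=\min\big\{n_{k+1}^{-1/2},\ k\,n_{k+1}\tau_k^{-b}\big\}.\end{gathered}\tag{3}$$
Thus $u_k$ is the required luck in standard deviations, $n_{k+1}$ is the largest allowed number of gambles, and $w_k$ is the width of a near tie.

**Algorithm 1: Thompson Sampling with bursts.** For $t=1,2,\dots$:

1. Draw $\widetilde\mu(t)$ and compute the indices.
2. If $t=\tau_k$, compute (3), end any running burst, and start burst $k$ with $n=0$ and $Q=0$.
3. If burst $k$ is running and the two largest indices differ by an amount in $[w_k,2w_k]$, select the runner-up. Increase $n$ by one and add $r_{a(t)}(t)-\widehat x_{a(t)}(t)^\top\widetilde\mu(t)$ to $Q$. Otherwise, select the arm of largest index.
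4. If burst $k$ is running, end it *successfully* if $n\ge n_k\lambda_k^{J_k}$ and $Q\ge\sigma_ku_k\sqrt n$. Failing that, end it if $n=n_{k+1}$.
5. Update $B$ and $\widehat\mu$.

The algorithm uses neither $\mu_*$, nor $\gamma_*$, nor a horizon.

## 4 Analysis of Algorithm 1

We first prove the guarantees of Algorithm 1 and then show that no policy improves on them. Two preliminary facts are needed. Let $\epsilon_t=t^{-1/2}\log^2t$ and
$$\mathcal E_t=\Big\{\|\widetilde\mu(t)-\mu_*\|\big(1+\max_i\|\widehat x_i(t)\|\big)\le\epsilon_t\Big\}.$$

**Lemma 2.** *Under any policy, $\mathbb P(\mathcal E_t^c)\le Ce^{-\kappa\log^2t}$. In particular, almost surely $\mathcal E_t$ holds for all large $t$.*

**Lemma 3.** *The following hold under any policy.*

*(i) Uniformly over $w\in(0,1]$ and over $\mu$ in a compact set not containing $0$, the two largest values of $\widehat x_i(t)^\top\mu$ differ by an amount in $[w,2w]$ with probability at least $\kappa w$.*

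*(ii) Almost surely, for all large $T$, every interval $I\subset[1,T]$ containing $m\ge\log^2T$ deviations has total cost at least $\kappa m^2/|I|$.*

*(iii) The rounds in which $\mathcal E_t$ fails have finite expected total cost. Almost surely, the ordinary rounds up to $T$ include $O(\sqrt T\log^2T)$ deviations. Their total cost is $O(\log^5T)$, almost surely and in expectation.*

**Theorem 1.** *Let $\mu_*\ne0$ and $\gamma>\gamma_*$. Under Algorithm 1, almost surely $K_c(T)=o(T)$ and, for all large $T$,*
$$K_c(T)\le T^b\Lambda_\gamma(T),\qquad G(T)\le T^{4c-b}\Lambda_\gamma(T).$$
*Moreover, $\mathrm{Regret}(T)\le T^{4c-b}\Lambda_\gamma(T)$ for all large $T$.*

For intuition, take $c=1/4$. Learning causes about $\sqrt T$ deviations, so a burst needs $n\gtrsim\sqrt T$ gambles to dominate their noise. Making them within $D$ rounds costs about $n^2/D$. This must not exceed the gain $\sqrt n$, so $D\gtrsim n^{3/2}\gtrsim T^{3/4}$.

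The correction $\Lambda_{\gamma_*}$ comes from the hidden walk. For only finitely many epochs to fail, the observed luck in epoch $k$ must be about $(\beta/\alpha)\sqrt{2\log k}$ standard deviations. Waiting for this increases $\log n$ by about $k^{\beta^2/\alpha^2}$, which is of order $(\log T)^{\gamma_*}$.

*Proof.* **Step 1: the schedule.** Since $\gamma_k\in[1/2,1]$, (3) gives, for every $\delta>0$, the deterministic bounds
$$s_k^{\gamma_k}\le s_{k+1}-s_k\le C_\delta\,s_k^{\gamma_k+\delta},\qquad s_{k+1}\le C_\delta\,s_k^{1+\delta},\qquad s_k\ge\kappa k^2.\tag{4}$$
In particular, $\log\tau_k\ge s_{k-1}\ge\kappa\sqrt{s_k}$. The functions $\gamma(\cdot)$ and $\sigma_{ry}(\cdot)$ are smooth near $\mu_*$, so Lemma 2 gives, almost surely,
$$|\gamma_k-\gamma_*|+|\sigma_k-\sigma_{ry}|=O(\epsilon_{\tau_k})=O(1/s_k).\tag{5}$$
Hence $\kappa s_k^{\gamma_*}\le s_{k+1}-s_k\le s_k^{\gamma_*+o(1)}$ for large $k$. It follows that $s_{k+1}/s_k\to1$ and that the increments of $s_k^{1-\gamma_*}$ are bounded away from zero. Therefore $s_k\ge\kappa k^{1/(1-\gamma_*)}$, and (1) and (3) yield
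$$\alpha u_k-\beta\sqrt{2\log k}\longrightarrow\infty.\tag{6}$$
We also obtain
$$n_{k+1}=\tau_k^{2c}\exp\big((\log\tau_k)^{\gamma_*+o(1)}\big),\qquad \sup_{t\ge\tau_k}\epsilon_t=o(w_k).\tag{7}$$
The second relation follows from the first because $c<1/2$ and $2c-b\ge-1/2$.

**Step 2: bursts are short.** Suppose that $\|\widetilde\mu(t)-\mu_*\|\le\|\mu_*\|/2$. By Lemma 3(i), a round of burst $k$ is then a gamble with conditional probability at least $\kappa w_k$. By the Chernoff bound, the conditional probability that the burst outlasts $\lceil2n_{k+1}/(\kappa w_k)\rceil$ such rounds is at most $e^{-n_{k+1}/4}$. Lemma 2 and Borel–Cantelli show that, for large $k$, the length of burst $k$ is at most
$$Cn_{k+1}/w_k=C\max\big\{n_{k+1}^{3/2},\ \tau_k^b/k\big\}=o(\tau_k).\tag{8}$$
The last equality uses (7) and $c<1/3$. Since $\tau_{k+1}\ge2\tau_k$, only finitely many bursts are interrupted by the next epoch.

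**Step 3: bursts succeed.** Let $X_n$ be the sum of $\xi_t$ over the first $n$ gambles of epoch $k$. Given the information used to compute (3), $X$ is a standard walk. Put $m_j=n_k\lambda_k^{J_k+j}$ for $0\le j\le J_k$. The events
$$\big\{X_{m_j}-X_{m_{j-1}}\ge(u_k+2)\sqrt{m_j}\big\},\qquad 1\le j\le J_k,$$
are conditionally independent. For large $k$, each has probability at least $\overline\Phi(u_k+3)$, because $u_k=o(\lambda_k)$. The probability that none occurs is therefore at most
$$\exp\big(-J_k\overline\Phi(u_k+3)\big)\le\exp(-\kappa e^{u_k}/u_k).$$
The probability that $X_{m_{j-1}}<-\sqrt{m_j}$ for some $j$ is at most $J_ke^{-\lambda_k/2}$. By (4), both bounds are at most $k^{-2}$ for large $k$. So, almost surely, in every late epoch some $j$ satisfies $X_{m_j}\ge(u_k+1)\sqrt{m_j}$.

After $n\le n_{k+1}$ gambles, (7) gives $|Q-\sigma_{ry}X_n|=o(nw_k)=o(\sqrt n)$. Also, $u_k|\sigma_k-\sigma_{ry}|\to0$ by (5). Thus every late burst ends successfully, and its number $\nu_k$ of gambles satisfies
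$$n_k\lambda_k^{J_k}\le\nu_k\le n_{k+1},\qquad X_{\nu_k}\ge(u_k-1)\sqrt{\nu_k}.\tag{9}$$

**Step 4: the lead lasts until the next burst.** For large $k$ we have $2\epsilon_t<w_k$ throughout epoch $k$. Every gamble of that epoch is then a deviation, with cost at most $2w_k+2\epsilon_t\le3w_k$. Together, these gambles cost at most $3\sqrt{\nu_k}$.

Given $\mathscr O$, the sum of $\zeta_t$ over these gambles has law $\mathcal N(0,\nu_k)$. Since $\sum_k\overline\Phi(\sqrt{2\log k}+1)<\infty$, this sum is eventually at least $-(\sqrt{2\log k}+1)\sqrt{\nu_k}$. By (6) and (9), the gambles of a late epoch contribute at least
$$\Big(\alpha(u_k-1)-\beta\big(\sqrt{2\log k}+1\big)-3\Big)\sqrt{\nu_k}\ \ge\ 2\sqrt{\nu_k}$$
to the lead.

The other deviations before $\tau_{k+1}$ are of two kinds. Those in earlier gambles number at most $2n_k$ and cost $O(\sum_{j<k}\sqrt{n_{j+1}})=O(\sqrt{n_k})$. Those in ordinary rounds number $O(n_ks_k^2)$ and cost $O(s_k^5)$, by Lemma 3(iii) and $\tau_{k+1}\le n_k^2$.

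The variables $\alpha\xi_t+\beta\zeta_t$ form a Gaussian random walk along all deviating gambles, and another along all ordinary deviations. By the LIL for these two walks, the other deviations change the lead by $O(\sqrt{n_k}\,s_k^2)$, uniformly over the epoch. This is $o(\sqrt{\nu_k})$, because $\lambda_k^{J_k}$ exceeds every fixed power of $s_k$. Hence, from the end of burst $k$ through time $\tau_{k+1}-1$,
$$L(t)\ge\sqrt{\nu_k}\ge\sqrt{n_k}\ge t^c.$$
Apart from finitely many rounds, $K_c$ therefore counts only rounds inside bursts. Summing (8) over $\tau_k\le T$ and using (7) proves both claims about $K_c$.

**Step 5: regret.** By Lemma 3(iii), it remains to bound the cost of gambles made while $\mathcal E_t$ holds. Up to time $T$, epoch $k$ contributes at most $2n_{k+1}(w_k+\tau_k^{-1/2}\log^2T)$. Put $\Gamma_k=n_{k+1}/n_{k-1}$, so that $n_{k+1}\le\Gamma_k\tau_k^{2c}$. There are $O(\log T)$ epochs, and $0\le2c-1/2\le4c-b$. The total is therefore at most
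$$C\,T^{4c-b}\log^3T\,\max_{k:\,\tau_k\le T}\Gamma_k^2.\tag{10}$$

Fix a small $\delta>0$, and let $\mathcal F_T$ be the event that $\mathcal E_t$ holds whenever $\log t\ge(\log T)^{\gamma_*+\delta}$. Since $\gamma_*\ge1/2$, Lemma 2 shows that $\mathbb P(\mathcal F_T^c)$ decays faster than every power of $T$. The quantity $\Gamma_1$ is bounded. On $\mathcal F_T$, consider $k\ge2$ with $\tau_k\le T$.

- If $\log\tau_{k-1}\ge(\log T)^{\gamma_*+\delta}$, then $\gamma_{k-1},\gamma_k\le\gamma_*+\delta$ for large $T$. Since $s_{k-1}\le\log T$, (4) gives $\log\Gamma_k\le C(\log T)^{\gamma_*+2\delta}$.
- Otherwise $s_{k-2}\le(\log T)^{\gamma_*+\delta}$, and three applications of (4) give $\log\Gamma_k\le C(\log T)^{(\gamma_*+\delta)(1+\delta)^3}$.

For small $\delta$, both exponents are less than $\gamma$. So (10) is $o(T^{4c-b}\Lambda_\gamma(T))$, uniformly on $\mathcal F_T$. Almost surely $\mathcal F_T$ holds for large $T$, which proves the bound on $G$. Finally, $\mathbb E[G(T)\mathbf 1_{\mathcal F_T^c}]\le CT\,\mathbb P(\mathcal F_T^c)^{1/2}\to0$, which proves the bound on regret. ∎

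The next result shows that the powers of $T$ and the exponent $\gamma_*$ are all optimal.

**Theorem 2.** *Fix any policy, and consider the assertion that, for every $\gamma<\gamma_*$, there are infinitely many $T$ with*
$$K(T)\ge T^{3c}\Lambda_\gamma(T)\quad\text{and}\quad K(T)\,G(T)\ge T^{4c}\Lambda_\gamma(T).\tag{11}$$

*(a) For Lebesgue-almost every $\mu_*$, the assertion holds with $c=1/4$, almost surely on the event $\{K(T)=o(T)\}$.*

*(b) For every $\mu_*\ne0$ and $c>0$, the assertion holds almost surely on the event $\{K_c(T)=o(T)\}$. In particular, this event has probability zero if $c\ge1/3$.*

Part (b) applies even to policies that know $\mu_*$. Thus, having to learn the parameter has the same price as being asked for a margin of $t^{1/4}$. The exceptional set in (a) is unavoidable, since a policy that acts on a fixed guess has $L\equiv0$ when the guess is correct.

The proof uses three lemmas. The first says that learning forces deviations. The second says that a policy must occasionally make many more deviations than that, or the hidden walk defeats it. The third says that these extra deviations contain a long losing stretch.

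**Lemma 4.** *Fix any policy. For almost every $\mu_*$, almost surely $M(T)\ge\sqrt T/\log^5T$ for all large $T$.*

**Lemma 5.** *Fix any policy, $\mu_*\ne0$, $c>0$ and $0<\gamma<\gamma_*$. Almost surely, if $|\log M(T)-2c\log T|\le(\log T)^\gamma$ for all large $T$, then $\limsup_T K(T)/T>0$.*

**Lemma 6.** *Almost surely, for every large $\ell$ there is an integer $m\in[\ell,\ \ell e^{(\log\log\ell)^4}]$ such that $W_j<0$ for all $m\le j\le2m$.*

*Proof of Theorem 2.* In both parts we have $K(T)=o(T)$, and we claim that
$$M(T)\ge T^{2c}/\log^5T\quad\text{for all large }T.\tag{12}$$
In (a), this is Lemma 4. In (b), for large $T$ some $t\in[T/2,T]$ has $L(t)\ge t^c$. By (2) and the LIL, $(T/2)^c\le W_{M(t)}\le\sqrt{M(T)}\log T$, which gives (12).

Choose a positive rational $\gamma'\in(\gamma,\gamma_*)$. Since $K(T)=o(T)$, the two-sided bound of Lemma 5 with exponent $\gamma'$ fails infinitely often. By (12), only its upper side can fail. So there are infinitely many $T$ with
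$$M(T)>T^{2c}\Lambda_{\gamma'}(T).$$
Take a large such $T$ and put $\ell=T^{2c}\Lambda_{\gamma'}(T)^{1/2}$. Lemma 6 provides $m\in[\ell,M(T)/2]$ with $W<0$ on $[m,2m]$.

Let $t_0\le T$ be the time of the $m$-th deviation, and let $t_1$ be the first later time with $L(t_1)\ge0$. The lead is negative on $[t_0,t_1)$. Because $K(2T)=o(T)$, we have $t_1\le2T$, and hence $t_1-t_0\le K(2T)$. Also $M(t_1)>2m$ by (2), so the interval $(t_0,t_1]$ contains at least $M(t_1)/2$ deviations. Lemma 3(ii), the inequality $L(t_1)\ge0$, and the LIL now give
$$\kappa\,\frac{M(t_1)^2}{K(2T)}\ \le\ G(t_1)\ \le\ W_{M(t_1)}\ \le\ \sqrt{M(t_1)}\,\log T.$$
Since $M(t_1)\ge\ell$, we conclude that
$$K(2T)\,G(2T)\ge\kappa\ell^2,\qquad K(2T)\ge\kappa\ell^{3/2}/\log T.$$
As $\gamma'>\gamma$, these inequalities imply (11) at time $2T$. For $c\ge1/3$, (11) contradicts $K(T)\le T$. ∎

**Corollary 1.** *Fix any policy. For almost every $\mu_*$, the following hold almost surely.*

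*(i) $L(T)\le-T^{1/4}/\log^3T$ for infinitely many $T$.*

*(ii) If $\mathrm{Regret}(T)=O(\Lambda_\gamma(T))$ for some $\gamma<\gamma_*$, then $\limsup_TK(T)/T>0$. This applies to Thompson Sampling.*

*Proof.* The LIL gives $W_m\le-\sqrt m$ infinitely often, so (i) follows from (2) and Lemma 4. For (ii), Markov's inequality and Borel–Cantelli along powers of two give $G(T)=O(\Lambda_\gamma(2T)\log^2T)$. If $K(T)=o(T)$, this contradicts Theorem 2(a) with a positive exponent in $(\gamma,\gamma_*)$. Thompson Sampling has only ordinary rounds, so its regret is $O(\log^5T)$ by Lemma 3(iii). ∎

The results also hold if the lead is defined by the noisy rewards, as $\sum_{t\le T}(r_{a(t)}(t)-r_{a^*(t)}(t))$. In that case Lemma 1 holds with $\alpha=\beta=\sigma_{ry}$. The remaining proofs are unchanged, with $\gamma_*=1/2$ and with $\gamma_k=1/2$ in the algorithm.

## 5 Numerical Illustrations

The epochs in (3) grow too quickly for an informative simulation, so we report exact values from the theorems. The table omits factors of the form $\exp((\log T)^{\gamma_*+o(1)})$ in the power-law entries.

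| Margin | Rounds below the margin | Regret |
|---|---|---|
| $t^{1/4}$ | $T^{3/4}$ | $T^{1/4}$ |
| $t^{1/4}$ | $T^{9/10}$ | $T^{1/10}$ |
| $t^{1/4}$ | $o(T)$ | $\exp((\log T)^{\gamma_*+o(1)})$ |
| $t^{3/10}$ | $T^{9/10}$ | $T^{3/10}$ |
| $t^{3/10}$ | $o(T)$ | $T^{1/5}$ |

To see the effect of the sensor, take $A=\Sigma_x=I_d$, $\Sigma_y=\rho I_d$ and $\|\mu_*\|=\sigma=1$. Then $\gamma_*=(2+3\rho)/(2+4\rho)$, which equals $23/24$, $5/6$ and $16/21$ for $\rho=0.1$, $1$ and $10$. A more accurate sensor makes the optimal policy more expensive to outperform.

## 6 Concluding remarks

We showed that a learner can lead the optimal policy at almost all times, and we determined the necessary time behind and the necessary regret. Both are governed by the share $\gamma_*$ of the luck that remains hidden.

The phenomenon is asymptotic, and it sets in slowly for every policy. For any $\delta>0$, the LIL shows that $\max_{m\le T}U_m/\sqrt m\le(1+\delta)\sqrt{2\log\log T}$ with probability tending to one. Conditioning on $(\mathscr O,U)$ in (2) then gives
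$$\mathbb P\big(L(T)\le0\big)\ge(\log T)^{-\alpha^2/\beta^2-o(1)}.$$
In particular, the polynomial savings in Theorem 1 hold almost surely but cannot hold for $\mathbb E\,K_c(T)$.

We have not determined the $o(1)$ term in the exponent or the dependence of the constants on $d$ and $N$. For non-Gaussian contexts, the observed and hidden parts of the luck need not be independent, and it would be interesting to know what replaces $\gamma_*$.

## References

[1] H. Park and M. K. S. Faradonbeh, "Analysis of Thompson sampling for partially observable contextual multi-armed bandits," arXiv:2110.12175.

[2] H. Park and M. K. S. Faradonbeh, "Worst-case performance of greedy policies in bandits with imperfect context observations," arXiv:2204.04773.

[3] H. Park and M. K. S. Faradonbeh, "Thompson sampling in partially observable contextual bandits," arXiv:2402.10289.

[4] J. Kim, S.-Y. Yun, M. Jeong, J. H. Nam, J. Shin, and R. Combes, "Contextual linear bandits under noisy features: Towards Bayesian oracles," arXiv:1703.01347.

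[5] S. T. Jose and S. Moothedath, "Thompson sampling for stochastic bandits with noisy contexts: An information-theoretic regret analysis," arXiv:2401.11565.

[6] P. Singhvi, Y. Zou, and A. Bhattacharjee, "Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits," arXiv:2609.28718.

[7] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

[8] Y. Chen and J. Lu, "Bandit allocational instability," arXiv:2602.07472.

[9] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Mathematics of Operations Research*, 1980.

[10] S. Browne, "Beating a moving target: Optimal portfolio strategies for outperforming a stochastic benchmark," *Finance and Stochastics*, 1999.

[11] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, and M. Tennenholtz, "Dueling algorithms," arXiv:1101.2883.

[12] H. Robbins, "Some aspects of the sequential design of experiments," *Bulletin of the American Mathematical Society*, 1952.

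[13] F. J. Anscombe, "Fixed-sample-size analysis of sequential observations," *Biometrics*, 1954.

[14] D. A. Darling and P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Mathematical Journal*, 1956.

[15] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Annals of Applied Probability*, 2009.

[16] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, 1984.

[17] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, 1990.

## Appendix

### Proof of Lemma 1

The variables $e_i(t)=(x_i(t)-\widehat x_i(t))^\top\mu_*$ are independent $\mathcal N(0,h)$ and are independent of the outputs. Let $a'(t)=a^*(t)$ in a deviation. Otherwise let $a'(t)$ be the smallest arm different from $a(t)$. Define
$$\zeta_t=\big(e_{a(t)}(t)-e_{a'(t)}(t)-\alpha\xi_t\big)/\beta.$$
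Condition on all earlier rounds and on the current outputs and seed. Then $a(t)$ and $a'(t)$ are fixed distinct arms. The difference $e_{a(t)}(t)-e_{a'(t)}(t)$ and $\xi_t$ are centered and jointly Gaussian, with variances $2h$ and $1$ and covariance $h/\sigma_{ry}=\alpha$. Hence $\xi_t$ and $\zeta_t$ are independent standard normals.

The four sequences of outputs, seeds, $(\xi_t)$ and $(\zeta_t)$ are therefore mutually independent. The observed history is a function of the first three, so $(\zeta_t)$ is independent of $\mathscr O$. The formula for the increments follows from the definitions, and summing it along the deviations gives (2). ∎

### Proof of Lemma 2

For a unit vector $v$, let
$$f_s(v)=\min_i(\widehat x_i(s)^\top v)^2\,\mathbf 1\{\max_i\|\widehat x_i(s)\|\le1\}.$$
These functions are i.i.d., take values in $[0,1]$, and are $2$-Lipschitz. The covariance of $\widehat x_i(s)$ is non-singular, so their mean is bounded away from zero on the unit sphere. Moreover, $v^\top B(t)v\ge\sum_{s<t}f_s(v)$. Hoeffding's inequality on a fixed finite net gives $B(t)\succeq\kappa tI_d$, except with probability $Ce^{-\kappa t}$.

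Next,
$$\widehat\mu(t)-\mu_*=B(t)^{-1}\Big(\sigma_{ry}\sum_{s<t}\widehat x_{a(s)}(s)\,\xi_s-\Sigma^{-1}\mu_*\Big).$$
Given all outputs and seeds, each coordinate of the sum is a martingale with conditionally Gaussian increments. It is sub-Gaussian with variance proxy $\sum_{s<t}\sum_i\|\widehat x_i(s)\|^2$, which is at most $Ct$ except with probability $Ce^{-\kappa t}$. Gaussian tail bounds now show that each of the inequalities
$$\|\widehat\mu(t)-\mu_*\|\le\frac{\log t}{2\sqrt t},\qquad\|\widetilde\mu(t)-\widehat\mu(t)\|\le\frac{\log t}{2\sqrt t},\qquad1+\max_i\|\widehat x_i(t)\|\le\log t$$
fails with probability at most $Ce^{-\kappa\log^2t}$. Together they imply $\mathcal E_t$. ∎

### Proof of Lemma 3

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The gap between the two largest of $N$ independent standard normals has density
$$s\longmapsto N(N-1)\int\phi(v+s)\,\phi(v)\,\Phi(v)^{N-2}\,dv.$$
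This density is bounded, continuous and positive on $[0,\infty)$, which proves (i). Let $\Delta_t$ be the gap between the two largest values of $\widehat x_i(t)^\top\mu_*$. The $\Delta_t$ are i.i.d., they satisfy $\mathbb P(\Delta_t\le w)\le C_0w$ for a constant $C_0$, and a deviation at time $t$ costs at least $\Delta_t$.

For (ii), fix $I$ and $m$, and put $w=m/(4eC_0|I|)$. By the Chernoff bound, the probability that at least $m/2$ rounds of $I$ have $\Delta_t\le w$ is at most $2^{-m/2}$. There are at most $T^3$ pairs $(I,m)$, and $T^32^{-(\log^2T)/2}$ is summable. So, almost surely, this happens for no pair with $m\ge\log^2T$ once $T$ is large. Any $m$ deviations in $I$ then cost at least $mw/2$.

For (iii), we have $\mathbb E g_t^2\le C$, so Cauchy–Schwarz and Lemma 2 give $\sum_t\mathbb E[g_t\mathbf 1_{\mathcal E_t^c}]<\infty$. On $\mathcal E_t$, a deviation in an ordinary round requires $\Delta_t\le g_t\le2\epsilon_t$. The events $\{\Delta_t\le2\epsilon_t\}$ are independent, with probabilities at most $C\epsilon_t$. By the Chernoff bound and Borel–Cantelli, $O(\sqrt T\log^2T)$ of them occur up to time $T$. The block $[2^j,2^{j+1})$ therefore contributes a cost of $O(j^4)$, almost surely and in expectation. Summing over $j$ completes the proof. ∎

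### Proof of Lemma 4

Let $S$ be the positive definite square root of the covariance of $\widehat x_i(t)$. Put $z_i(t)=S^{-1}\widehat x_i(t)$, and use the parameter $\theta=S\mu_*$. Write $\mathbb P_\theta$ for the law of the observed data, and $M^\theta(T)$ for the number of rounds up to $T$ with $a(t)\ne\arg\max_iz_i(t)^\top\theta$.

We first show that two parameters at angle $\varphi\le1$ prescribe different arms with probability at least $\kappa\varphi$. Their normalized scores can be written as $X_i$ and $X_i\cos\varphi+Y_i\sin\varphi$, where all $X_i,Y_i$ are independent standard normals. With probability at least $\kappa\varphi$, the two largest $X_i$ differ by at most $\varphi$, and the runner-up's $Y$ exceeds the leader's by more than $1$. Since $\sin\varphi\ge\varphi\cos\varphi$, the order of these two arms is then reversed.

Fix an integer $R$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le R$ whose projection on the first two coordinates has norm at least $1/R$. These sets cover almost all of $\mathbb R^d$ as $R$ varies, so it suffices to treat one of them.

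Let $J=\lceil\log^4T\rceil$. For $\theta\in\Theta$ and $1\le j\le J$, let $\theta_j$ be the rotation of $\theta$ by the angle $j/(J\sqrt T)$ in the first two coordinates. The pairwise angles of the $\theta_j$ lie in $[\kappa/(J\sqrt T),1]$, and $\|\theta_j-\theta\|\le R/\sqrt T$.

Put $m_T=\kappa_1\sqrt T/J$ for a small constant $\kappa_1$. Let $\mathcal F$ be the event that $\sum_{t\le T}\sum_i\|z_i(t)\|^2\le2NdT$ and that any two of the $\theta_j$ prescribe different arms in more than $2m_T$ of the first $T$ rounds. This event depends only on the outputs. Chernoff bounds give $\mathbb P(\mathcal F^c)\le CJ^2e^{-\kappa\sqrt T/J}$. By construction, the events $\mathcal D_j=\mathcal F\cap\{M^{\theta_j}(T)\le m_T\}$ are disjoint.

For normal densities $p_0,p_1$ with variances $v_0,v_1$, where $v_1<2v_0$, and with means differing by $\eta$,
$$\int\frac{p_1^2}{p_0}=\Big(1-\frac{(v_1-v_0)^2}{v_0^2}\Big)^{-1/2}\exp\Big(\frac{\eta^2}{2v_0-v_1}\Big).$$
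The conditional reward variance is Lipschitz and bounded away from zero on $\Theta$. So, for large $T$, the likelihood ratio of $\theta_j$ to $\theta$ in round $t$ has conditional second moment at most $\exp\big(C(1+\sum_i\|z_i(t)\|^2)/T\big)$, whichever arm is selected. Conditioning on all outputs and seeds and multiplying these bounds, we find that the likelihood ratio up to time $T$ satisfies
$$\mathbb E_\theta\big[(d\mathbb P_{\theta_j}/d\mathbb P_\theta)^2\,\mathbf 1_{\mathcal F}\big]\le C.$$

Let $q_T(\theta)=\mathbb P_\theta(M^\theta(T)\le m_T)$. Cauchy–Schwarz and the disjointness of the $\mathcal D_j$ give
$$\frac1J\sum_jq_T(\theta_j)\le\mathbb P(\mathcal F^c)+\frac CJ\sum_j\sqrt{\mathbb P_\theta(\mathcal D_j)}\le\frac{C}{\log^2T}.$$
Rotations preserve $\Theta$ and Lebesgue measure, so $\int_\Theta q_T\le C/\log^2T$. Hence $\sum_kq_{2^k}(\theta)<\infty$ for almost every $\theta\in\Theta$. Borel–Cantelli and the monotonicity of $M$ give $M(T)\ge\kappa\sqrt T/\log^4T$ for all large $T$. ∎

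### Proof of Lemma 5

Choose $p$ with $1/(1-\gamma)<p<1/(1-\gamma_*)$. Then $p\gamma<p-1$, and $(\alpha/\beta)^2(p-1)<1$ by (1). Choose $\delta>0$ so small that
$$\eta:=(\alpha/\beta)^2(p-1)(1+\delta)^2e^{4c\delta}<1.$$
We work on the event in the hypothesis, which belongs to $\mathscr O$. The plan is to find long time intervals with few deviations, and then to show that the hidden walk is very negative on infinitely many of them.

Let $f(s)=\log M(\lfloor e^s\rfloor)$. On $[k^p,(k+1)^p]$ we have $f(s)=2cs+o(k^{p-1})$, and this interval has length of order $k^{p-1}$. Cut it into pieces of length $\delta$, discarding the remainder. For large $k$, the nondecreasing function $f$ increases by at most $4c\delta$ on some piece. Let $[q_k,q_k+\delta]$ be the first such piece, and put $m_k=e^{f(q_k)}$ and $m_k'=e^{f(q_k+\delta)}$. These integers are $\mathscr O$-measurable and satisfy
$$m_k'\le e^{4c\delta}m_k,\qquad m_{k-2}'\le e^{-\kappa k^{p-1}}m_k,\qquad\log m'_k=O(k^p).\tag{13}$$

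Put $v_k=(1+\delta)\sqrt{2(p-1)\log k}$, and define
$$\mathcal A_k=\big\{U_m\le v_k\sqrt m\ \text{ whenever }\ 2c(k-1)^p\le\log m\le2c(k+2)^p\big\}.$$
For large $k$, this range of $m$ contains $[m_k,m_k']$. It is covered by $O(k^{p-1})$ blocks of the form $[n,(1+\delta)n]$. By the maximal inequality,
$$\mathbb P(\mathcal A_k^c)\le Ck^{p-1}e^{-v_k^2/(2(1+\delta))}=Ck^{-(p-1)\delta}.$$
Thus $\sum_kk^{-1}\mathbf 1_{\mathcal A_k^c}$ has finite expectation, and almost surely
$$\sum_{k\text{ even}}k^{-1}\mathbf 1_{\mathcal A_k}=\infty.\tag{14}$$

Now condition on $(\mathscr O,U)$, under which $V$ is still a standard walk. For large even $k$, let $\mathcal B_k$ be the event that
$$V_{m_k}-V_{m'_{k-2}}\le-\Big(\frac\alpha\beta v_k+2\Big)\sqrt{m_k'}\qquad\text{and}\qquad\max_{m_k\le m\le m_k'}(V_m-V_{m_k})\le\sqrt{m_k'}.$$
These events involve disjoint increments, so they are conditionally independent. By (13) and the maximal inequality, the conditional probability of $\mathcal B_k$ is at least
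$$(1-e^{-1/2})\,\overline\Phi\Big(\big(\tfrac\alpha\beta v_k+2\big)e^{2c\delta}(1+o(1))\Big)=k^{-\eta+o(1)}\ge k^{-1}.$$
By (14) and the second Borel–Cantelli lemma, $\mathcal A_k\cap\mathcal B_k$ occurs for infinitely many $k$.

The LIL and (13) give $V_{m'_{k-2}}=o(\sqrt{m_k'})$. On $\mathcal A_k\cap\mathcal B_k$ with $k$ large, we therefore have
$$W_m\le-\beta\sqrt{m_k'}+\beta V_{m'_{k-2}}<0\qquad\text{for all }m_k\le m\le m_k'.$$
By (2), the lead is negative at every time in $[e^{q_k},e^{q_k+\delta}]$. Hence $\limsup_TK(T)/T\ge1-e^{-\delta}$. ∎

### Proof of Lemma 6

After rescaling, we may assume that $W$ is a standard walk. For a large integer $n$, put $m_j=2^nn^j$ for $0\le j\le\lceil\log^2n\rceil$. For $j\ge1$, consider the event that
$$W_{m_j}-W_{2m_{j-1}}\le-2\sqrt{m_j}\qquad\text{and}\qquad\max_{m_j\le m\le2m_j}(W_m-W_{m_j})\le\sqrt{m_j}.$$
These events are independent, and each has probability at least $\kappa$. Since $\sum_n(1-\kappa)^{\log^2n}<\infty$, almost surely one of them occurs for every large $n$.

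The LIL gives $|W_{2m_{j-1}}|\le C\sqrt{m_{j-1}\log n}<\sqrt{m_j}$, uniformly in $j$, for large $n$. So $W<0$ on $[m_j,2m_j]$ for some $j$. Taking $n=\lceil\log_2\ell\rceil$, we have $\ell\le m_j\le\ell\exp(O(\log^3n))$, which proves the claim. ∎
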